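# Zero forcing sets and the number of uncontrollable eigenvalues of systems defined on graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Monshizadeh, Zhang and Camlibel proved that a set of leaders controls every system with the structure of a given directed graph exactly when it is a zero forcing set. We determine how many leaders can be saved if each system may have up to $k$ uncontrollable eigenvalues, counted without multiplicity. Any $m\ge1$ leaders with this guarantee lie in a zero forcing set of at most $(2k+1)m$ vertices. For undirected graphs, the guarantee is needed only for symmetric matrices. The bound is attained for $m=1$ and every $k$. For all $m,k\ge1$, we also construct an acyclic directed graph that has $m$ such leaders and zero forcing number at least $ckm$, where $c>0$ is an absolute constant. Hence the largest possible zero forcing number is $\Theta(km)$.

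## I. Introduction

In many networked systems, it is known which agents interact but not how strongly. A standard model is
$$\dot x=Xx+Uu,$$
where a graph prescribes the nonzero off-diagonal entries of $X$, and $U$ selects the leaders, that is, the vertices that receive an input. Strong structural controllability [2] requires this system to be controllable for every admissible $X$.

One line of work describes this property by graph coloring. Zero forcing, known from minimum rank problems [3], gave a sufficient condition for controllability in [4]. Monshizadeh, Zhang and Camlibel [1] proved that it is necessary and sufficient for the qualitative class of a directed graph. They also showed that restricting to symmetric matrices saves no leaders. Other patterns are treated in [5], [6].

A second line of work concerns leader sets that are not zero forcing sets. The dimension of the controllable subspace has been bounded from below through the derived set [7] and, for Laplacian dynamics, through distances [8], [9]; see also the survey [10]. These results guarantee that part of the system is controllable. They do not limit the number of leaders that can be saved by giving up a few modes.

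In this paper, we find that limit. Suppose that $m\ge1$ leaders leave at most $k$ distinct uncontrollable eigenvalues for every matrix in the qualitative class. We prove that adding at most $2km$ vertices produces a zero forcing set, whatever the size of the network. The case $k=0$ is the necessity part of the theorem of [1]. We are not aware of an earlier bound of this kind for $k\ge1$.

We then show that the bound is exact for one leader and optimal up to an absolute constant for all $m,k\ge1$. Thus tolerating $k$ eigenvalues can divide the required number of leaders by a factor of order $k$, however large that number is. The examples with several leaders are directed graphs.

Section II formulates the problem. Section III recalls zero forcing and proves a lemma on cuts. The upper bound is established in Section IV, and the matching examples are constructed in Section V. Section VI concludes the paper.

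## II. Problem formulation and motivation

Let $G$ be a simple directed graph with vertex set $V$, where $|V|=n$. Its qualitative class is
$$\mathcal Q(G)=\{X\in\mathbb R^{n\times n}:\text{ for }v\ne w,\ X_{wv}\neq0\iff (v,w)\in E(G)\}.$$
If $E(G)$ is symmetric, $\mathcal Q_s(G)$ denotes the set of symmetric matrices in $\mathcal Q(G)$. Leader sets $V_L\subseteq V$ are always nonempty, and the columns of $U$ are the unit vectors indexed by $V_L$.

It is convenient to work with $A=X^\top$, whose row $v$ involves only $v$ and its out-neighbors. We write $A-\lambda$ for the shift of $A$ by $\lambda$ times the identity, and $A[K,T]$ for the submatrix with rows $K$ and columns $T$. A number $\lambda\in\mathbb C$ is an *uncontrollable eigenvalue* of $(X;V_L)$ if some vector $z$ satisfies
$$Az=\lambda z,\qquad z\ne0,\qquad z|_{V_L}=0. \tag{1}$$

Let $\nu(G;V_L)$ be the largest number of distinct uncontrollable eigenvalues over all $X\in\mathcal Q(G)$, and put
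$$\ell_k(G)=\min\{|V_L|:\nu(G;V_L)\le k\}.$$
By [1], $\ell_0(G)$ equals the zero forcing number $Z(G)$. To compare $\ell_k$ with $\ell_0$, we study
$$f(m,k)=\sup\{Z(G):\ \nu(G;V_L)\le k\text{ for some }V_L\text{ with }|V_L|=m\}.$$

It is not evident that $f(m,k)$ is finite. The theorem of [1] supplies a bad matrix for each leader set that fails to force, but we need one matrix with many bad eigenvalues.

The support of a vector in (1) is a *fort*: no vertex outside it has exactly one out-neighbor in it. One might therefore look for many disjoint forts. However, their maximum number can fall short of $Z(G)$ by an arbitrarily large amount; see, for example, [11]. We will allow the supports to overlap.

## III. Zero forcing sets and cuts

Color each vertex black or white. A black vertex with exactly one white out-neighbor *forces* that neighbor to become black. The *derived set* $\mathcal D(S)$ is the final black set when the initial black set is $S$. A *zero forcing set* satisfies $\mathcal D(S)=V$, and $Z(G)$ is the least size of such a set.

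Every vertex of a derived set has either no white out-neighbor or at least two. Also, each vertex forces at most once, so $Z(G)$ is at least the number of vertices without out-neighbors.

A *cut* is a pair $(D,L)$ of disjoint vertex sets such that all out-neighbors of vertices in $D$ lie in $D\cup L$. It *extends* $(D_0,L_0)$ if $D\supseteq D_0$ and $D\cup L\supseteq D_0\cup L_0$.

For disjoint sets $K,I,T$ with $|K|=|T|$, a *linkage from $K$ to $T$ through $I$* consists of $|K|$ vertex-disjoint directed paths from $K$ to $T$ whose inner vertices lie in $I$. The empty linkage is allowed.

**Lemma III.1.** *Let $V=B\cup W$ be a partition, and let $(D_0,L_0)$ be a cut with $D_0\cup L_0\subseteq B$. There is a cut $(D,L)$ extending it, with $D\subseteq B$ and $|L|\le|L_0|$, that has the following property. Put*
$$K=L\cap B,\qquad C=L\cap W,\qquad I=B\setminus(D\cup K).$$
*For every $W_0\subseteq W\setminus C$ with $|W_0|\le1$, there is a linkage through $I$ from $K$ to a subset of $W\setminus(C\cup W_0)$.*

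**Proof.** Among the extensions with $D\subseteq B$, minimize $|L|$ and then maximize $|D|$. Clearly $|L|\le|L_0|$.

Suppose that the property fails for $W_0$. Delete $D\cup C\cup W_0$ and all arcs with tail in $W$. By Menger's theorem, the remaining graph has a set $M$ of fewer than $|K|$ vertices that meets every path from $K$ to $W$.

Let $D'$ be the set of vertices reachable in this graph from $K\setminus M$ while avoiding $M$. Then $\emptyset\ne D'\subseteq B\setminus D$ and $K\subseteq D'\cup M$. Hence $(D\cup D',\,M\cup C\cup W_0)$ is a cut extending $(D,L)$. Its second set has at most $|L|$ elements and its first set is larger than $D$, a contradiction. ∎

## IV. Zero forcing sets and uncontrollable eigenvalues

Fix $G$ and a set $V_L$ of $m$ leaders. Whenever zero forcing stalls, we will color at most $2m$ further vertices and create one new uncontrollable eigenvalue. The implicit function theorem preserves the earlier eigenvalues. This use of it follows the strong-property methods for inverse eigenvalue problems [12], [13].

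For $d,h\in\mathbb R^V$ and nonzero arc weights $y$, define $A=A(d,h,y)$ by
$$A_{vv}=d_v,\qquad A_{vw}=h_vy_{vw}\quad\text{for }(v,w)\in E(G),$$
with all other entries zero. If $h$ is positive, then $A^\top\in\mathcal Q(G)$.

We treat the *symmetric case* at the same time. There $E(G)$ is symmetric, and $y_{vw}=y_{wv}$ is regarded as a single variable.

The first lemma is a form of the known relation between linkages and transfer matrices [14]. We need it with an arbitrary diagonal.

**Lemma IV.1.** *Suppose that there is a linkage from $K$ to $T$ through $I$, and fix $h$ positive on $K\cup I$. There is a nonzero polynomial $\Phi$ in the weights of the arcs inside $K\cup I\cup T$ such that, whenever $\Phi(y)\ne0$,*
$$\det (A-\lambda)[K\cup I,T\cup I]$$
*is a nonzero polynomial in $\lambda$ for every $d$.*

**Proof.** Each nonzero term of the determinant consists of a linkage from $K$ to $T$, together with cycles and fixed points covering the rest of $I$. Let $p$ be the least number of inner vertices of a linkage. The coefficient of $\lambda^{|I|-p}$ is a signed sum of the products $\prod h_vy_{vw}$ over the linkages with $p$ inner vertices. It does not involve $d$.

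A linkage is determined by its edges, even without their orientation. Hence the monomials in this sum are distinct in both cases, and we take $\Phi$ to be this coefficient. ∎

Next, we describe an eigenvector in a way that survives perturbation. A *template* consists of:

- a real number $\lambda$;
- disjoint vertex sets $D,K,S$ with $V_L\subseteq D\cup K$;
- disjoint sets $C,T\subseteq S$ such that $(D,K\cup C)$ is a cut and $|T|=|K|$;
- a nonzero real vector $\zeta$ indexed by $S\setminus T$ and equal to $1$ on $C$.

Put $R=V\setminus(D\cup K\cup S)$ and $M=(A-\lambda)[K\cup R,T\cup R]$. If $M$ is invertible, there is a unique vector $z$ with
$$z|_{D\cup K}=0,\qquad z|_{S\setminus T}=\zeta,\qquad ((A-\lambda)z)|_{K\cup R}=0. \tag{2}$$
It depends smoothly on $(d,h,y)$.

**Definition IV.2.** Consider templates indexed by $i=1,\dots,j$, with distinct $\lambda_i$ and disjoint $S_i$. Put $\Sigma=\bigcup_iS_i$, and define $F_v=((A-\lambda_i)z_i)_v$ for $v\in S_i$. The parameters $(d,h,y)$ *realize* these templates if:

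1. $\sum_{c\in C_i:(v,c)\in E(G)}y_{vc}=0$ for all $i$ and all $v\in D_i$;
2. every $M_i$ is invertible;
3. $F_v=0$ for all $v\in\Sigma$, and $(\partial F_v/\partial d_w)_{v,w\in\Sigma}$ is invertible.

**Lemma IV.3.** *Suppose that $(d,h,y)$ realizes a list of templates.*

*(a) Each pair $(\lambda_i,z_i)$ satisfies (1).*

*(b) After any sufficiently small change of $(h,y)$ that preserves condition 1, realization can be restored by changing $d$ on $\Sigma$.*

*(c) Suppose that $h=0$ on a set $W$ disjoint from all $D_i\cup K_i\cup S_i$. Realization is preserved if the weights of arcs with an end in $W$ are changed to arbitrary nonzero values, and the entries of $d|_W$ are changed to arbitrary values outside $\{\lambda_1,\dots,\lambda_j\}$.*

**Proof.** For (a), the rows $K_i\cup R_i$ of $(A-\lambda_i)z_i=0$ hold by (2). The rows $S_i$ hold by condition 3. The rows $D_i$ hold by condition 1, because $(D_i,K_i\cup C_i)$ is a cut.

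Part (b) follows from the implicit function theorem, since invertibility is an open condition.

For (c), row $w\in W$ of $A-\lambda_i$ has only its diagonal entry. Thus $M_i$ is invertible exactly when these entries are nonzero and the submatrix obtained by deleting $W$ is invertible. In that case $z_i|_W=0$. Consequently $z_i$ and $F$, as functions of $d|_\Sigma$, are unaffected by the changes. Condition 1 involves no arc with an end in $W$. ∎

A *stage of length $j$* consists of $j$ templates, parameters realizing them, and a cut $(D_0,L_0)$, subject to the following conditions, where $B=\mathcal D(V_L\cup\Sigma)$:

- $|S_i|\le2m$, $D_i\subseteq D_0$ and $K_i\subseteq B$ for $1\le i\le j$;
- $V_L\subseteq D_0\cup L_0\subseteq B$ and $|L_0|\le m$;
- $h$ is positive on $B$ and zero outside $B$.

**Lemma IV.4.** *If a stage of length $j$ has $B\ne V$, then there is a stage of length $j+1$ with a strictly larger set $B$.*

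**Proof.** Put $W=V\setminus B$, and take $D,L,K,C,I$ from Lemma III.1.

*Step 1: the weights.* Perturb the weights of the arcs with both ends outside $D$ so that $\Phi(y)\neq0$ in Lemma IV.1 for every $T\subseteq W\setminus C$ to which $K$ is linked through $I$. This preserves condition 1. Restore realization by Lemma IV.3(b).

Every vertex of $D$ has either no out-neighbor in $W$ or at least two, and all of them lie in $C$. By Lemma IV.3(c), we may give the arcs from $D$ to $C$ nonzero weights that sum to zero at each vertex of $D$. These weights do not occur in the polynomials $\Phi$.

*Step 2: the eigenvalue.* Consider
$$H(\lambda)=A[K,W]+A[K,I](\lambda-A[I,I])^{-1}A[I,W].$$
For $T\subseteq W$ with $|T|=|K|$, the Schur complement formula gives
$$\det(A-\lambda)[K\cup I,T\cup I]=\pm\det(A[I,I]-\lambda)\det H(\lambda)[K,T]. \tag{3}$$
Choose a real $\lambda$ that differs from $\lambda_1,\dots,\lambda_j$ and from the eigenvalues of $A[I,I]$, and for which (3) is nonzero for every linked $T\subseteq W\setminus C$. Only finitely many values are excluded.

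By Lemma III.1, the columns of $H=H(\lambda)$ indexed by $W\setminus C$ span $\mathbb R^K$, and they still do so after any one of them is deleted.

*Step 3: the template.* Choose $T\subseteq W\setminus C$ indexing a basis. For each $v\in T$, some column indexed by $W\setminus(C\cup T)$ has a nonzero $v$-coordinate in this basis. Choose one such column for each $v$, and let $T'$ be the set of their indices. If $K=C=\emptyset$, let $T'$ instead consist of any one vertex of $W$.

The set $S=C\cup T\cup T'$ satisfies
$$1\le |S|\le\max\{1,|C|+2|K|\}\le2m.$$
Let $\zeta$ equal $1$ on $C$. The equation
$$H[K,T]\xi+H[K,C\cup T']\zeta=0$$
makes each coordinate of $\xi$ a nonconstant affine function of $\zeta|_{T'}$. Choose $\zeta|_{T'}$ so that neither $\zeta$ nor $\xi$ has a zero coordinate. Since $V_L\subseteq(D\cup L)\cap B=D\cup K$, these data form a template.

*Step 4: realization.* Set $d=\lambda$ on $S$, and choose the values of $d$ on $W\setminus S$ outside $\{\lambda_1,\dots,\lambda_j,\lambda\}$. The old templates remain realized by Lemma IV.3(c).

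The new template satisfies condition 1 by Step 1. Its matrix $M$ is invertible by (3), because the rows in $W\setminus S$ have only a nonzero diagonal entry. Its vector $z$ vanishes on $W\setminus S$ and equals $\xi$ on $T$, so it is nowhere zero on $S$.

For $v\in S$ we have $h_v=0$, and therefore $F_v=(d_v-\lambda)z_v$. At the current parameters, $F_v=0$ and $\partial F_v/\partial d_v=z_v\ne0$, while $\partial F_v/\partial d_w=0$ for $w\ne v$. The enlarged Jacobian is thus block triangular with invertible diagonal blocks. All $j+1$ templates are realized.

Finally, use Lemma IV.3(b) to make $h$ slightly positive on $\mathcal D(B\cup S)\setminus B$. Together with the cut $(D,L)$, this gives the required stage. ∎

We can now prove the first main result.

**Theorem IV.5.** *Let $|V_L|=m\ge1$. Suppose that $(X;V_L)$ has at most $k$ distinct real uncontrollable eigenvalues for every $X\in\mathcal Q(G)$. Then $V_L$ is contained in a zero forcing set with at most $(2k+1)m$ vertices. If $E(G)$ is symmetric, it suffices to assume the hypothesis for $X\in\mathcal Q_s(G)$.*

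**Proof.** The cut $(\emptyset,V_L)$, with $d=0$, $y=1$ and $h$ the indicator of $\mathcal D(V_L)$, is a stage of length zero. Apply Lemma IV.4 until $B=V$, and let $j$ be the final length. Then $V_L\cup\Sigma$ is a zero forcing set with at most $(2j+1)m$ vertices.

Now $h$ is positive, so $A^\top\in\mathcal Q(G)$. By Lemma IV.3(a), this matrix has at least $j$ distinct real uncontrollable eigenvalues. Hence $j\le k$.

In the symmetric case, use $\operatorname{diag}(h)^{-1/2}A\operatorname{diag}(h)^{1/2}\in\mathcal Q_s(G)$. A diagonal similarity preserves eigenvalues and the supports of eigenvectors. ∎

**Corollary IV.6.** *Every graph satisfies $\ell_k(G)\ge Z(G)/(2k+1)$. Moreover, for any $m\ge1$ leaders, some $X\in\mathcal Q(G)$ has a controllable subspace of dimension at most*
$$n-\frac{Z(G)-m}{2m}.$$

**Proof.** The first statement is immediate. For the second, apply the theorem with $k=\nu(G;V_L)$. The vectors in (1) for distinct eigenvalues are linearly independent and annihilate the controllable subspace. ∎

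## V. Sharpness of the bound

### A. A single leader

**Proposition V.1.** *For every $k\ge0$, we have $f(1,k)=2k+1$.*

**Proof.** Take a leader with arcs to $2k+1$ leaves. Then $Z(G)\ge2k+1$. A vector satisfying (1) is nonzero on at least two leaves, and each such leaf has diagonal entry $\lambda$. Hence $\nu\le k$. The upper bound is Theorem IV.5. ∎

The same argument applies to the undirected star, where a zero forcing set containing the center must contain all leaves but one. Thus the symmetric part of Theorem IV.5 is also sharp for one leader.

### B. Auxiliary results

For several leaders, we again use many vertices without out-neighbors. Eigenvectors for distinct eigenvalues have disjoint supports on these vertices. We will arrange that, for every matrix, the vectors in (1) use $\Omega(m)$ of them, apart from a limited number of exceptional eigenvalues.

Let $m\ge100$, let $b$ be an integer, and put
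$$\tau=2^b,\qquad t=\tau^{30000},\qquad \kappa=t^8,\qquad \delta=4\cdot10^7,\qquad g=\min\{m,1000b\}.$$
Throughout, $b$ exceeds a sufficiently large absolute constant, independent of $m$. The constants are not optimized. We write $[m]=\{1,\dots,m\}$.

**Lemma V.2.** *There is a list of $2m\tau$ subsets of $[m]$, called blocks, each of size $g$, with the following properties.*

*(a) If $\Pi\subseteq[m]$ and $|\Pi|\le m/100$, at most $|\Pi|/120$ blocks have at least half of their elements in $\Pi$.*

*(b) If $m\ge\tau^2$, any two blocks share at most three elements.*

**Proof.** If $g=m$, then $m<\tau^2$, and we take every block to be $[m]$. Otherwise, choose the blocks independently and uniformly.

Let $1\le p\le m/100$, $x=m/p$ and $j=\lfloor p/120\rfloor+1$. A block has at least half of its elements in a given $p$-set with probability at most $2^gx^{-g/2}\le x^{-g/4}$. So (a) fails for some $p$-set with probability at most
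$$\binom mp\binom{2m\tau}{j}x^{-gj/4}\le\big((ex)^{120}\cdot240e\tau x\cdot x^{-250b}\big)^j\le x^{-96j}.$$
The sum over $p$ is less than $1/2$.

If $m\ge\tau^2$, then $g\le500\log_2m$, and (b) fails with probability at most $2m^2\tau^2g^8/m^4\le2g^8/m<1/2$. ∎

The next lemma uses the scaling argument of Barak, Dvir, Wigderson and Yehudayoff [15].

**Lemma V.3.** *Let $m\ge\tau^2$ and $s\le m/12000$. A real $m\times s$ matrix whose column supports are $s$ different blocks has nullity at most $s/40$.*

**Proof.** By Lemma V.2(a), any $j\le s$ of these blocks cover at least $120j$ rows. Hall's theorem assigns to each column $120$ rows of its support, with no row assigned twice. Let $Y$ be the submatrix on these rows.

We use the following consequence of the Sinkhorn–Knopp theorem [16]. For every $\eta>0$, a nonnegative square matrix with positive diagonal can be scaled by positive row and column factors to have column sums $1$ and row sums at most $1+\eta$.

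Apply this to $(Y_{ij}^2)$ with each column repeated $120$ times, and then average the copies of each column. Since scaling preserves rank, we may assume that
$$\sum_iY_{ij}^2=1,\qquad \sum_jY_{ij}^2\le(1+\eta)/120.$$
The matrix $M=Y^\top Y$ has unit diagonal. Lemma V.2(b) and Cauchy–Schwarz give
$$\sum_{j\ne j'}M_{jj'}^2\le3\sum_i\Big(\sum_jY_{ij}^2\Big)^2\le\frac{(1+\eta)s}{40}.$$
Use $\operatorname{rank}M\ge(\operatorname{tr}M)^2/\operatorname{tr}M^2$ and let $\eta\to0$. The rank is at least $s/(1+1/40)\ge s-s/40$. ∎

To handle all matrices simultaneously, we use two standard forms of Bézout's inequality [17], [18].

- If an algebraic set in $\mathbb C^a$ is defined by polynomials of degree at most $d_0\ge1$, the degrees of its irreducible components sum to at most $d_0^a$.
- Suppose that a polynomial of degree at most $d_1$ does not vanish identically on an irreducible variety $Y$. The components of its zero set in $Y$ have dimension $\dim Y-1$, and their degrees sum to at most $d_1\deg Y$.

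The following consequence is in the spirit of zero-pattern counting [19], [20].

**Lemma V.4.** *Let $Y\subseteq\mathbb C^a$ be defined by polynomials of degree at most $d_0\ge1$, and let $O$ be Zariski open with $\dim(Y\cap O)\le\Delta$. Let $\mathcal F_1,\dots,\mathcal F_h$ be independent random sets of polynomials of degree at most $d_1\ge1$, each taking finitely many values. Suppose that, at each fixed point of $Y\cap O$, each $\mathcal F_i$ vanishes with probability at most $\rho\in(0,1]$. Then they have a common zero in $Y\cap O$ with probability at most*
$$d_0^a(d_1/\rho)^\Delta(2\rho)^h.$$

**Proof.** It suffices to prove the bound $\deg Y'\,(d_1/\rho)^{\dim Y'}(2\rho)^h$ for each irreducible $Y'\subseteq Y$ that meets $O$. We use induction on $h$, the case $h=0$ being trivial.

With probability at most $\rho$, the set $\mathcal F_1$ vanishes on all of $Y'$, and we apply the induction hypothesis to $Y'$. Otherwise, we intersect $Y'$ with the zero set of a member of $\mathcal F_1$ that does not vanish on it, and apply the hypothesis to the components. Each case contributes at most
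$$\rho\deg Y'\,(d_1/\rho)^{\dim Y'}(2\rho)^{h-1}.\qquad∎$$

We also need *selective families* [21]. There is an absolute constant $C_0$ such that, for integers $2\le\sigma\le n'/2$, an $n'$-element set has a family of at most $C_0\sigma\log(n'/\sigma)$ subsets with the following property. Every nonempty set of at most $\sigma$ elements meets some member in exactly one element.

### C. The construction

A *comb of order $q\ge2$* has vertices $a_0,\dots,a_q$ and *teeth* $w_1,\dots,w_q$. Its arcs are those of the path $a_1\to\cdots\to a_q$, together with $(a_0,w_p)$ and $(a_p,w_p)$ for all $p\in[q]$. The vertices $a_0,a_1$ are its *entrances*. Given $A$ and $\lambda$, define
$$\alpha_p=\frac{A_{a_0w_p}}{\lambda-A_{a_0a_0}},\qquad 
\beta_p=\frac{A_{a_pw_p}\prod_{i=1}^{p-1}A_{a_ia_{i+1}}}{\prod_{i=1}^p(\lambda-A_{a_ia_i})}.$$

The comb is *regular at $\lambda$* if $\lambda$ is not one of its diagonal entries and the $q$ ratios $\alpha_p/\beta_p$ are distinct. For any nonzero arc weights, $(\lambda-A_{a_0a_0})\alpha_p/\beta_p$ is a polynomial in $\lambda$ of degree exactly $p$. Hence the number of values at which the comb is irregular is at most
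$$2q+1+q\binom q2\le q^3. \tag{4}$$

The graph has a set $L=[m]$ of *primary leaders*, and $R$ disjoint *upper combs* of order $t$. These are connected in one of two ways.

*Case 1: $m\ge\tau^2$.* Put $R=m\tau$ and assign the blocks bijectively to the $2R$ entrances. Each entrance receives an arc from every leader in its block.

*Case 2: $m<\tau^2$.* Put $q=\lceil2^{1000b/g}\rceil$, so that $\tau^{1000}\le q^g\le\tau^{2000}$. For each block $\{j_1,\dots,j_g\}$, build a tree of *lower combs* of order $q$ as follows.

- There is one comb of level 1, with entering arcs $(j_1,a_1)$ and $(j_2,a_0)$.
- For each tooth $w$ of level $i\le g-2$, there is a comb of level $i+1$, with entering arcs $(w,a_1)$ and $(j_{i+2},a_0)$.

The teeth of level $g-1$ are called *ports*. For every ordered pair $(v,v')$ of ports, from any of the trees and possibly equal, take an upper comb with entering arcs $(v,a_0)$ and $(v',a_1)$.

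Let $N$ be the set of vertices of the lower combs, and put $n_0=|N|$. Then $n_0=0$ in Case 1 and $n_0\le6m\tau q^g\le6\tau^{2003}$ in Case 2. In both cases,
$$n_0+2\le t^{1/10},\qquad m\tau\le R\le mt. \tag{5}$$

Next, add $\kappa m$ vertices, called *sinks*. Each sink makes $\delta$ independent *attachments*. An attachment chooses a uniform upper comb and, independently, a uniform *label* $p\in[t]$. It creates an arc from the tooth $w_p$ of that comb to the sink. Repeated arcs are merged.

Finally, add $m$ *secondary leaders*. If $m\le t^2$, they are isolated. If $m>t^2$, their out-neighborhoods form a selective family with $\sigma=\lfloor m/\sqrt t\rfloor$ on the sinks and the vertices of the upper combs. This ground set has at most $mt^9$ elements, so $m$ subsets suffice.

The resulting graph $G$ is acyclic, has a set $V_L$ of $2m$ leaders, and satisfies
$$Z(G)\ge\kappa m. \tag{6}$$

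### D. Counting the uncontrollable eigenvalues

Let $\theta$ list the diagonal entries of all comb vertices and the weights of all arcs entering them, except those from secondary leaders. The length $P$ of this list does not depend on the attachments, and
$$P\le(n_0+(2t+1)R)(g+1)\le mt^3.$$

Let $T$ be the set of entrances of the upper combs, and define
$$H(\theta,\lambda)=\det(\lambda-A[N,N])\,A[L,T]+A[L,N]\operatorname{adj}(\lambda-A[N,N])\,A[N,T].$$
In Case 1 this is $A[L,T]$. The entries of $H$ are polynomials of degree at most $n_0+1$. The rows $L\cup N$ of (1) imply
$$H(\theta,\lambda)\,z|_T=0. \tag{7}$$
For a set $J$ of upper combs, $H[J]$ denotes the corresponding $2|J|$ columns.

In Case 2, put $r_v=A[L,N](\lambda-A[N,N])^{-1}e_v$ for $v\in N$. When the lower combs are regular, each column of $H$ is a nonzero multiple of $r_v$ for the corresponding port $v$.

**Lemma V.5.** *In Case 2, let $\theta$ be complex with nonzero arc weights, and let all lower combs be regular at $\lambda$. A subspace $\mathcal U\subseteq\mathbb C^m$ of dimension at most $m/100$ contains $r_v$ for at most a fraction $2/\tau$ of the ports.*

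**Proof.** Choose a set $\Pi$ of $\dim\mathcal U$ coordinates onto which $\mathcal U$ projects injectively. By Lemma V.2(a), all but a fraction $1/\tau$ of the blocks $F=\{j_1,\dots,j_g\}$ satisfy $|F\cap\Pi|<g/2$. Fix such a block. The subspace $\mathcal U_F$ of vectors in $\mathcal U$ supported on $F$ has dimension less than $g/2$.

Regard $j_1$ as a tooth of level zero, with $r_{j_1}=e_{j_1}$. For a comb with entering arcs $(j,a_0)$ and $(v,a_1)$, we have
$$(\lambda-A_{w_pw_p})r_{w_p}=\alpha_pA_{ja_0}e_j+\beta_pA_{va_1}r_v.$$
Thus the vector of a tooth of level $i$ is supported on $j_1,\dots,j_{i+1}$. Deleting its last coordinate leaves a nonzero multiple of its parent's vector. By regularity, the vectors of any two teeth of one comb of level $i$ span a space containing $e_{j_{i+1}}$.

Let $\mathcal U_i$ be the projection of $\mathcal U_F$ onto $j_1,\dots,j_{i+1}$. If the vector of a port lies in $\mathcal U_F$, then that of its ancestor of level $i$ lies in $\mathcal U_i$. If two teeth of one comb of level $i$ have vectors in $\mathcal U_i$, then $\dim\mathcal U_i>\dim\mathcal U_{i-1}$. This occurs at fewer than $g/2$ levels.

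Hence at most $q^{g/2}$ of the $q^{g-1}$ ports of this tree have vectors in $\mathcal U$. Their fraction is at most $q^{-g/4}\le1/\tau$. ∎

For a given $X\in\mathcal Q(G)$, call $\lambda$ *ordinary* if all lower combs, and all but at most $m/t^3$ upper combs, are regular at $\lambda$. By (4) and (5), the number of other values is at most
$$n_0^4+\frac{Rt^3}{m/t^3}\le t+t^7\le\kappa. \tag{8}$$

**Lemma V.6.** *Let $(\lambda,z)$ satisfy (1) with $\lambda$ ordinary, and let $S$ be the set of sinks in the support of $z$.*

*(a) The vector $z$ vanishes on every regular upper comb that has no attachment from $S$.*

*(b) If a regular upper comb has exactly one attachment from $S$, with label $p$, then $(z_{a_0},z_{a_1})$ is a nonzero multiple of $(\alpha_p,\beta_p)$.*

*(c) We have $\delta|S|\ge m/t^2$. In particular, $S\ne\emptyset$.*

**Proof.** Parts (a) and (b) follow by solving the rows of the comb, starting from its teeth.

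For (c), suppose first that $m\le t^2$. Then all combs are regular. Since $G$ is acyclic, some vertex of the support has no out-neighbor in the support. Its diagonal entry is $\lambda$, so it is a sink. Hence $\delta|S|\ge1\ge m/t^2$.

If $m>t^2$, there are no lower combs. No secondary leader has exactly one out-neighbor in the support, so the support has more than $m/\sqrt t$ elements. By (a), it has at most
$$|S|+(2t+1)(\delta|S|+m/t^3)$$
elements. If $\delta|S|<m/t^2$, this is less than $6m/t$, a contradiction. ∎

**Lemma V.7.** *The attachments can be chosen so that no $X\in\mathcal Q(G)$ has $\kappa$ distinct ordinary eigenvalues, each with a vector in (1) whose support contains at most $m/(24000\delta)$ sinks.*

**Proof.** Such eigenvectors would give disjoint sets of sinks $S_1,\dots,S_\kappa$ with
$$m/t^2\le\delta|S_i|\le m/24000.$$
Fix these sets. Put $s=\sum_i|S_i|$, and let $u=\delta s$ be the number of their attachments. Since $u\ge mt^6$ and $u\ge\delta\kappa$,
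$$P+\kappa\le2u/\delta. \tag{9}$$
We show that these sets arise from some matrix with probability at most $3\tau^{-u/100}$.

First reveal the combs chosen by the attachments, but not the labels. Let $J_i$ be the set of combs chosen from $S_i$.

*Step 1: repeated combs.* Order the attachments. Call one a *repeat* if an earlier attachment from the same $S_i$ chose the same comb. Given the earlier choices, this has probability at most $m/R\le1/\tau$. The probability of more than $u/20$ repeats is therefore at most
$$2^u\tau^{-u/20}\le\tau^{-u/100}.$$

*Step 2: large nullity.* Consider the event that there are a real $\theta$ with nonzero arc weights and numbers $\lambda_1,\dots,\lambda_\kappa$, at which all lower combs are regular, such that
$$\sum_i\operatorname{null}H(\theta,\lambda_i)[J_i]>u/20. \tag{10}$$
In Case 1 this is impossible by Lemma V.3.

In Case 2, the attachments from $S_i$ give a list of $2\delta|S_i|$ independent uniform ports. If (10) holds, we can choose a basis from the vectors of each list so that, in total, more than $u/20$ positions lie outside the bases. There are at most $4^u$ choices of basis positions. Fix one, and condition on the ports in those positions.

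Multiply each $r_v$ by $\det(\lambda-A[N,N])$, so that its entries are polynomials of degree at most $n_0$. Apply Lemma V.4 with $Y=\mathbb C^{P+\kappa}$ and $d_0=1$. Let $O$ be the set where the arc weights are nonzero, the lower combs are regular at every $\lambda_i$, and each chosen basis is linearly independent.

For each remaining position, take the maximal minors of the matrix formed by its vector and the basis of its list. These sets of polynomials are independent and have degree at most $mn_0$. By Lemma V.5 we may take $\rho=2/\tau$. Since $mn_0\tau\le t$, the probability of (10) is at most
$$4^u\,t^{2u/\delta}(4/\tau)^{u/20}\le\tau^{-u/100}.$$

*Step 3: the labels.* Fix comb choices for which neither preceding event occurs.

Let $J_i'$ denote the set of upper combs that are irregular at $\lambda_i$. It has at most $m/t^3\le\delta|S_i|/t$ elements. By (5), there are at most $(et^4)^{u/t}\le2^u$ possibilities for $J_1',\dots,J'_\kappa$. Fix one.

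Call an attachment from $S_i$ *isolated* if its comb lies outside $J_i'$ and receives no other attachment from $S_i$. The number of isolated attachments is at least
$$u-2u/20-u/t\ge0.89u.$$

Introduce variables $\theta$, $\lambda_i$, and vectors $x_i$ indexed by the entrances of the combs in $J_i\cup J_i'$. There are at most $3u$ variables. Let $Y$ be defined by
$$H(\theta,\lambda_i)[J_i\cup J_i']\,x_i=0\qquad(i=1,\dots,\kappa).$$
These equations have degree at most $n_0+2\le t^{1/10}$. Let $O$ be the Zariski open set on which:

- all arc weights are nonzero;
- the nullities of these $\kappa$ matrices sum to at most $u/20+2u/t$;
- for each isolated attachment from $S_i$, its comb is regular at $\lambda_i$, and $x_i$ is nonzero on at least one of its entrances.

The projection to $(\theta,\lambda_1,\dots,\lambda_\kappa)$, together with (9), shows that
$$\dim(Y\cap O)\le P+\kappa+u/20+2u/t\le0.06u.$$

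For an isolated attachment from $S_i$ with label $p$, take the expression
$$\beta_p\,x_i(a_0)-\alpha_p\,x_i(a_1)$$
for its comb at $\lambda_i$, and clear denominators. The resulting polynomial has degree at most $t+2$. At a fixed point of $O$, it vanishes for at most one of the $t$ labels. The labels are independent.

A matrix and eigenvectors giving the sets $S_i$ and $J_i'$ would provide a common zero of these polynomials in $Y\cap O$. This follows from (7), Lemma V.6(a),(b), and the failure of (10). Apply Lemma V.4 with $\rho=1/t$ and sum over the sets $J_i'$. The probability is at most
$$2^u\,t^{0.3u}(t^3)^{0.06u}(2/t)^{0.89u}\le\tau^{-u/100}.$$

*Step 4: all choices of sinks.* For a given $s$, there are at most $2^s$ choices of the sizes $|S_i|$. Since $\kappa m/|S_i|\le\delta t^{10}$, the number of tuples $(S_1,\dots,S_\kappa)$ is at most $(2e\delta t^{10})^s\le t^{11s}$. Also, $\tau^{-u/100}\le t^{-13s}$. The total failure probability is therefore at most $3\sum_{s\ge1}t^{-2s}<1$. ∎

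This yields the second main result.

**Theorem V.8.** *There is an absolute constant $c>0$ such that, for all integers $m,k\ge1$,*
$$ckm\le f(m,k)\le(2k+1)m.$$
*The lower bound holds already for acyclic directed graphs.*

**Proof.** The upper bound follows from Theorem IV.5.

For the lower bound, perform the construction with $m'\ge100$ primary leaders and with attachments as in Lemma V.7. Fix $X\in\mathcal Q(G)$, and choose a vector in (1) for each uncontrollable eigenvalue. These eigenvalues fall into three groups.

- At most $\kappa$ are not ordinary, by (8).
- Fewer than $\kappa$ are ordinary and use at most $m'/(24000\delta)$ sinks.
- At most $24000\delta\kappa$ use more sinks, because their sets of sinks are disjoint.

With $C_1=24000\delta+2$, inequality (6) gives
$$f(2m',C_1\kappa)\ge\kappa m'.$$
This holds for $\kappa=2^{240000b}$ whenever $b$ exceeds an absolute constant.

Suppose that $m\ge200$ and that $k$ exceeds a suitable absolute constant. Take $m'=\lfloor m/2\rfloor$ and the largest $b$ with $C_1\kappa\le k$, and add an isolated leader if $m$ is odd. Then $\kappa$ is at least a constant multiple of $k$, and the bound follows.

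For bounded $k$, take $m$ isolated leaders. For $m<200$, add $m-1$ isolated leaders to the star of Proposition V.1. Decreasing $c$ covers both cases. ∎

## VI. Conclusion

We have determined how far the zero forcing requirement of [1] can be relaxed by tolerating $k$ distinct uncontrollable eigenvalues. The largest possible ratio $Z(G)/\ell_k(G)$ is exactly $2k+1$. Among directed graphs in which $m$ leaders give this guarantee, the largest zero forcing number is $\Theta(km)$, uniformly in $m,k\ge1$.

The exact value of $f(m,k)$ for several leaders remains open, as does its order for undirected graphs. Our examples do not restrict the multiplicities of the uncontrollable eigenvalues, so they do not decide whether the dimension bound in Corollary IV.6 has the optimal order for large $m$.
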